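# Two Sides of the Sim-to-Real Gap: Exploration Transfers Across Missing Transitions but Not Spurious Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator that is too inaccurate to produce a good policy may still produce good exploration policies for the real world. Existing guarantees measure its error in total variation, which treats a simulator that *misses* real transitions like one that contains *spurious* transitions. We show that the costs of these two errors differ exponentially. For any fixed $a>1$, we construct a fully known tabular simulator with two actions, horizon $H$ and $H^{O(\log H)}$ states, and allow it per-step error $\eta=H^{-a}$. If the error consists of spurious transitions, every method that designs its exploration in simulation needs $2^{0.99H}$ real episodes to beat the $O(H^2\eta)$ guarantee of direct transfer by a large constant factor. This is nearly the cost of acting at random with no simulator. If the error consists of missing transitions, polynomially many episodes suffice for any inverse-polynomial accuracy. The lower bound uses a combination lock built from the sum-check protocol. The upper bound holds for every low-rank simulator, needs no reachability condition, and tolerates an amount of missing mass that does not depend on the rank.

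## 1 Introduction

Reinforcement learning (RL) in the real world is expensive, and simulators are the usual way to reduce its cost. The simplest approach is to solve the task in simulation and deploy the result. If every simulated transition is within $\eta$ of the real one in total variation, this loses at most $2H^2\eta$ over a horizon of $H$ steps. Doing better requires real data.

Wagenmaker et al. (2024) proposed using the simulator to decide how this data is collected. They compute exploration policies in simulation, run them unchanged in the real environment, and fit a value function by least squares. For low-rank MDPs of dimension $d$, they reach any accuracy with polynomially many episodes, provided that

$$\eta\le \frac{\lambda^\star_{\min}}{64\,dHA^3}. \tag{1.1}$$

Here $A$ is the number of actions and $\lambda^\star_{\min}\le 1/d$ is a reachability parameter.

Total variation combines two different modeling errors. A simulator may leave out an event, such as a rare slip or an external push. It may also produce an event that cannot happen, as a learned model or injected noise can. One might expect the first error to be worse for exploration, since it takes the agent to places it did not plan for. *Does it matter in which direction the simulator is wrong?*

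We show that it does, and that spurious transitions are the harmful ones. An unmodeled event leaves the routes found in simulation intact, so the agent only needs to plan again from where it lands. Spurious transitions can be the very routes by which an exploration policy reaches its targets. They can make wrong sequences of actions appear to succeed by chance, and removing a tiny amount of probability removes all of these chances.

Formally, we prove three results.

- **Spurious transitions can make a nearly exact simulator useless** (Theorem 1). Every way of designing exploration in simulation can need $2^{\Omega(H)}$ real episodes, even when $H\eta$ is polynomially small. Consequently, (1.1) cannot be relaxed to a condition whose dependence on the dimension is $d^{-o(1)}$.
- **Missing transitions can be handled by restarting at random times** (Theorem 2). The cost of our algorithm is governed by $\rho=H\eta_{\rm mis}+CH^2\eta_{\rm spu}$. Here $\eta_{\rm mis}$ and $\eta_{\rm spu}$ are the missing and spurious mass per step, and $C\le d$ is a coverage constant of the simulator.
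- **The factor $C$ on the spurious mass is necessary** (Proposition 1). Transfer can already require exponentially many episodes at $\eta_{\rm spu}=2/C$.

## 2 Related Work

**Provable Transfer in RL.** The guarantee for direct transfer is the simulation lemma (Kearns and Singh, 2002). Jiang (2018) and Feng et al. (2019) ask when an approximate model reduces sample complexity. Recent work considers source data with shifted dynamics (Wu et al., 2026) and real experiments guided by a misspecified simulator (Parikh et al., 2026). Closest to us is Wagenmaker et al. (2024), whose approach we study and who ask whether (1.1) is necessary. Their negative results concern particular exploration rules. Ours apply to every choice of transferred policies.

**Exploration with Limited Adaptivity.** Without a simulator, a logging policy fixed in advance needs $\Omega(A^{\min(S-1,H)}/\epsilon^2)$ episodes in an MDP with $S$ states (Xiao et al., 2022). Polynomial sample complexity then requires $\widetilde\Omega(H)$ deployments (Huang et al., 2022). The classical combination locks behind such bounds do not serve our purpose, because an accurate simulator reveals their key. Zhang and Zanette (2023) design a fixed exploration policy from offline data and compete with the best policy on the well-estimated transitions. Our upper bound also covers trajectories that use transitions absent from the model. It builds on policy covers (Mhammedi et al., 2023; Amortila et al., 2024), barycentric spanners (Awerbuch and Kleinberg, 2008), and the standard analysis of fitted $Q$-iteration (Chen and Jiang, 2019).

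**Contamination and Interactive Proofs.** Missing transitions correspond to the contamination model of Huber (1964). A separation between additive and subtractive contamination is known in distribution learning (Ben-David et al., 2023), where there is no exploration. The view of an MDP as a game between a prover and a random verifier goes back to Papadimitriou (1985). Our lock repeats the basic step of the sum-check protocol (Lund et al., 1992) and, as in Shen (1992), resamples each variable many times. Its invariant is round-by-round soundness (Canetti et al., 2019), and its state count parallels the space bounds for public-coin verifiers of Fortnow and Lund (1993). To our knowledge, these tools have not previously been used to limit exploration transfer.

## 3 Preliminaries

We write $[H]=\{1,\dots,H\}$ and use $c$ for absolute constants.

**Markov Decision Processes.** An MDP has horizon $H\ge2$, finite state sets $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, a set of $A$ actions, kernels $P_h(\cdot\mid s,a)$ for $h<H$, and known rewards $r_h(s,a)\in[0,1]$. We let $S$ be an upper bound on every $|\mathcal S_h|$. The expected total reward of a policy $\pi$ is $V^\pi$, and $\pi$ is *$\epsilon$-optimal* if $V^\star-V^\pi\le\epsilon$.

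The simulator $\mathcal M^{\rm sim}$ and the real MDP $\mathcal M^{\rm real}$ differ only in their kernels. Values refer to $\mathcal M^{\rm real}$. We describe the gap with two parameters.

**Assumption 1.** There are $\eta_{\rm mis},\eta_{\rm spu}\in[0,1]$ such that, for all $h,s,a$ and $X\subseteq\mathcal S_{h+1}$,

$$P^{\rm real}_h(X\mid s,a)\ \ge\ (1-\eta_{\rm mis})\,P^{\rm sim}_h(X\mid s,a)-\eta_{\rm spu}.$$

A total variation gap of $\eta$ is the case $(\eta_{\rm mis},\eta_{\rm spu})=(0,\eta)$. We compare two one-sided conditions, each of which implies such a gap.

**Definition 3.1.** The simulator has *only missing transitions at level $\eta$* if $P^{\rm real}\ge(1-\eta)P^{\rm sim}$ pointwise. It has *only spurious transitions at level $\eta$* if $P^{\rm sim}\ge(1-\eta)P^{\rm real}$ pointwise.

In the first case, the real world follows the simulator except that with probability $\eta$ it does something arbitrary. Assumption 1 then holds with $(\eta,0)$. In the second case the roles are exchanged, and Assumption 1 holds with $(0,\eta)$.

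**Policy Covers.** Let $w_t^{\pi}(\cdot\mid h,s)$ be the law of $s_t$ when $\pi$ is started in state $s$ at step $h$. A *mixture* draws one Markov policy at random and follows it.

**Assumption 2.** There is $C\ge1$ such that, for all $h\le t$ and $s\in\mathcal S_h$, some mixture $\mu_{h,s,t}$ satisfies

$$w_t^{{\rm sim},\pi}(\cdot\mid h,s)\le C\,w_t^{{\rm sim},\mu_{h,s,t}}(\cdot\mid h,s)\qquad\text{for every Markov policy }\pi.$$

A low-rank simulator of dimension $d$ satisfies this with $C=d$ (Lemma A.1). We make no such assumption on $\mathcal M^{\rm real}$.

**Function Approximation.** We are given finite classes $\mathcal F_h$ of functions from state-action pairs to $[0,H]$, with $\mathcal F_{H+1}=\{0\}$. We write $|\mathcal F|=\max_h|\mathcal F_h|$. The Bellman operator is $\mathcal T_hf(s,a)=r_h(s,a)+\mathbb E[\max_{a'}f(s_{h+1},a')\mid s,a]$.

**Assumption 3 (Bellman Completeness).** $\mathcal T_h^{\rm real}f\in\mathcal F_h$ for all $h$ and $f\in\mathcal F_{h+1}$.

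## 4 Theoretical Results

Section 4.1 gives the negative result for spurious transitions, and Section 4.2 gives the positive result for missing ones. Both concern the following protocol.

**Protocol 4.1 (Exploration Policy Transfer).**

1. Given a full description of $\mathcal M^{\rm sim}$ and $\mathcal F$, choose policies $\pi^1,\dots,\pi^T$, possibly at random. Each may be randomized and may depend on the history of its own episode.
2. Run each policy for one episode in $\mathcal M^{\rm real}$.
3. Compute a policy $\widehat\pi$ from the data by any method.

We say that a family of real MDPs *requires $T_0$ episodes at accuracy $\epsilon$* if $T\ge T_0$ for every instance of Protocol 4.1 that, on each member of the family, is $\epsilon$-optimal with probability at least $3/4$. The learner may know the family.

### 4.1 Spurious Transitions Make Exploration Transfer Provably Inefficient

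**Theorem 1.** *Let $m,\ell\ge1$ and $D\ge2$ be integers, and put $q=2^\ell$ and $L=(2D^{m-1}-1)((D-1)\ell+1)$. Suppose that*

$$H\ge L+3\qquad\text{and}\qquad 2D^m/q\le\eta\le 1/H.$$

*Then there are a simulator, a class $\mathcal F$ and a family of real MDPs such that:*

1. *$A=2$, $S=q^{m+D}$, $\log|\mathcal F|=O(H^2)$, and Assumption 2 holds with $C=2q^{2D-2}$.*
2. *For each member of the family, Assumption 3 holds and the simulator has only spurious transitions at level $\eta$.*
3. *The family requires $\frac12 q^{D^m-1}$ episodes at accuracy $\eta(H-L-2)^2/10$.*

The exponent of $q$ is $m+D$ in the number of states and $D^m-1$ in the number of episodes. Letting $m$ grow with the horizon gives the following.

**Corollary 1.** *Fix $a\ge1$ and $\gamma\in(0,1)$, and let $\eta=H^{-a}$. For all large $H$, the instance in Theorem 1 can be chosen in either of two ways.*

1. *It has $C=\mathrm{poly}(H)$ and $S=H^{O(\log H)}$, and requires $2^{(1-\gamma)H}$ episodes at accuracy $\gamma^2H^2\eta/40$.*
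2. *It has $S=H^{O(\log H/\log\log H)}$, and requires $2^{H/11}$ episodes at accuracy $H^2\eta/40$.*

Part 1 is tight in two respects. Direct transfer attains accuracy $2H^2\eta$ with no real episodes. Uniformly random actions attain any accuracy $\epsilon$ with $2^H\mathrm{poly}(H,1/\epsilon)$ episodes and no simulator, by Lemma A.2. Thus a constant-factor improvement on the simulation lemma costs almost as much as discarding the simulator.

Keeping $m$ fixed shows how the tolerable error must depend on the dimension.

**Corollary 2.** *For each fixed $m\ge2$, there are instances as in Theorem 1 with $S$ arbitrarily large, $H=O(\log S)$ and $\eta=\Theta(S^{-1/(2m)})$ that require $\frac12S^{(m^m-1)/(2m)}$ episodes at accuracy $\eta$.*

*Hence, for low-rank MDPs of dimension $d$, no instance of Protocol 4.1 has sample complexity $\mathrm{poly}(d,H,A,1/\epsilon,\log|\mathcal F|)$ under a condition of the form $\eta\le d^{-o(1)}/\mathrm{poly}(H,A)$.*

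**A Didactic Lock.** A simpler construction shows the mechanism. Let actions be elements of the field $\mathbb F_q$. The simulator keeps a hash $v$ of the actions so far. After action $a$, it draws a uniform seed $\xi\in\mathbb F_q$, records $\xi$ in the state, and sets $v\leftarrow \xi v+a$. Exploration in this simulator is easy, since random actions make $v$ uniform.

Fix a secret sequence of actions, and call a state *true* if $v$ is the hash of that sequence under the recorded seeds. From a false state, exactly one of the $q$ seeds leads to a true state. The real MDP never draws that seed. This changes each kernel by at most $1/q$, yet the agent can now end in a true state only by playing the whole secret.

This lock has exponentially many states because it records every seed. To prove Theorem 1 we must forget seeds while still distinguishing true states from false ones. We take the secret to be a polynomial $g$ in $m$ variables and the state to be a claim "$g(x)=v$". The agent proposes the restriction of $g$ to a line through $x$, and the simulator moves to a random point of that line. A false claim almost always stays false, and each new seed overwrites an old one. With a suitable order of lines, staying true requires knowing all of $g$.

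**Remark 4.1 (Scope of the lower bound).** Appendix C.4 verifies three further properties.

- The instances satisfy the structural assumptions of Wagenmaker et al. (2024) with $d=2S$ and $\lambda^\star_{\min}\ge1/(4d)$, where reachability is measured on the features available at each step.
- The bound applies to their Algorithm 1, including its final validation step.
- A learner that adapts between episodes solves the instances of Corollary 1(1) with $\mathrm{poly}(H,1/\epsilon)$ episodes. The difficulty therefore lies in transferring the exploration.

### 4.2 Efficient Transfer Across Missing Transitions via Random Restarts

After an unmodeled transition, the agent should begin a new policy cover from its current state. It need not be able to recognize such transitions, and it does not know at which steps they matter. A trajectory contains few of them, however, so their times can be guessed.

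> **Algorithm 1: Exploration Transfer with Random Restarts**
>
> 1. For each of $T$ independent episodes in $\mathcal M^{\rm real}$:
>    - Draw $R\subseteq[H]$ by including each step independently with probability $1/H$. Set $h=1$.
>    - For each $j\in R$ in increasing order, draw a policy from $\mu_{h,s_h,j}$ and follow it at steps $h,\dots,j-1$. Take a uniform action at step $j$, and set $h=j+1$.
>    - Take uniform actions at the remaining steps.
> 2. Set $\widehat f_{H+1}=0$. For $h=H,\dots,1$, let $\widehat f_h$ minimize, over $f\in\mathcal F_h$,
> $$\sum_{\text{episodes}}\Big(f(s_h,a_h)-r_h-\max_{a'}\widehat f_{h+1}(s_{h+1},a')\Big)^2.$$
> 3. Return the policy $\widehat\pi$ that is greedy for $\widehat f$.

The algorithm does not use $\eta_{\rm mis}$ or $\eta_{\rm spu}$.

**Theorem 2.** *Suppose Assumptions 1 to 3 hold, and put*

$$\rho=H\eta_{\rm mis}+CH^2\eta_{\rm spu},\qquad B=2CAH.$$

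*With probability at least $1-\delta$, the output of Algorithm 1 satisfies, for every integer $K\ge0$,*

$$V^\star-V^{\widehat\pi}\le cH^2\sqrt{\frac{B\log(H|\mathcal F|/\delta)}{T}\sum_{k=0}^K(\rho B)^k}\;+\;2H^2\rho^{K+1}.$$

*In particular, if $0<\rho<1$ and $\epsilon\le H$, then $\widehat\pi$ is $\epsilon$-optimal on this event once*

$$T\ge \frac{cH^4B^{k_\epsilon}}{\epsilon^2}\log\frac{H|\mathcal F|}{\delta},\qquad k_\epsilon=\Big\lceil\frac{\log(4H^2/\epsilon)}{\log(1/\rho)}\Big\rceil. \tag{4.1}$$

With only missing transitions, $\rho=H\eta$ depends on neither the dimension nor the number of actions. If $\eta=H^{-a}$ with $a>1$ and $\epsilon=H^{-b}$, then $k_\epsilon$ is bounded in terms of $a$ and $b$. This gives the other half of the separation.

**Corollary 3.** *Fix $a>1$ and $b>0$. Suppose Assumptions 2 and 3 hold and the simulator has only missing transitions at level $H^{-a}$. Then Algorithm 1 is $H^{-b}$-optimal with probability $1-\delta$ after $\mathrm{poly}(C,A,H)\log(H|\mathcal F|/\delta)$ episodes. For the simulator of Corollary 1(1), this is $\mathrm{poly}(H)\log(H|\mathcal F|/\delta)$.*

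Corollaries 1 and 3 use the same simulator and the same error level. Only the direction of the error changes.

**Necessity of the Factor $C$.** If $\rho\le B^{-\gamma}$ for a fixed $\gamma>0$, then $B^{k_\epsilon}\le B(4H^2/\epsilon)^{1/\gamma}$, so (4.1) is polynomial at every accuracy. In particular, a total variation gap of $B^{-\gamma}/(CH^2)$ is always tolerable. The didactic lock shows that a gap of order $1/C$ is not.

**Proposition 1.** *Let $q\ge H\ge6$, with $q$ a power of two. There is a simulator with $A=q$ that satisfies Assumption 2 with $C=2q$, and a family of real MDPs for which it has only spurious transitions at level $\eta=2/C$, such that the following hold. Assumption 3 holds with $\log|\mathcal F|=O(H^2\log q)$, and the family requires $\frac12(C/2)^{\lfloor H/2\rfloor-2}$ episodes at accuracy $H^2\eta/40$.*

The threshold for spurious mass is therefore $1/C$, up to a factor $H^2B^\gamma$ with $\gamma$ arbitrarily small.

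**Remark 4.2 (Simulator access).** Algorithm 1 needs covers from arbitrary states, whereas Wagenmaker et al. (2024) use the simulator only from $s_1$. In return, it needs neither reachability nor low rank of the real MDP. The lower bounds allow full knowledge of the simulator, so they also hold under weaker access.

## 5 Discussion

We have shown that the size of the sim-to-real gap does not determine whether exploration transfers. Missing transitions cost a few restarts, while the same amount of spurious mass can remove almost all of the simulator's benefit. Several questions remain open.

- Our exponential lower bound has a polynomial coverage constant but quasi-polynomially many states. Can it hold with $\mathrm{poly}(H)$ states and $H\eta\ll1$?
- In terms of dimension alone, and up to factors in $H$ and $A$, a gap of $d^{-1-\gamma}$ is tolerable and a gap of $d^{-o(1)}$ is not. Is $d^{-\gamma}$ tolerable for each fixed $\gamma>0$? By Corollary 2, the degree of the polynomial would have to be $(1/\gamma)^{\Omega(1/\gamma)}$ as $\gamma\to0$.
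- Can a learned simulator be trained to drop doubtful transitions, so that most of its error is of the missing kind?

## References

- P. Amortila, D. Foster, A. Krishnamurthy (2024). Scalable online exploration via coverability. arXiv:2403.06571.
- B. Awerbuch, R. Kleinberg (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74.
- S. Ben-David, A. Bie, G. Kamath, T. Lechner (2023). Distribution learnability and robustness. *NeurIPS*.
- R. Canetti, Y. Chen, J. Holmgren, A. Lombardi, G. Rothblum, R. Rothblum, D. Wichs (2019). Fiat–Shamir: from practice to theory. *STOC*.
- J. Chen, N. Jiang (2019). Information-theoretic considerations in batch reinforcement learning. *ICML*.
- F. Feng, W. Yin, L. Yang (2019). How does an approximate model help in reinforcement learning? arXiv:1912.02986.
- L. Fortnow, C. Lund (1993). Interactive proof systems and alternating time-space complexity. *Theor. Comput. Sci.* 113.
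- J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang, T.-Y. Liu (2022). Towards deployment-efficient reinforcement learning: lower bound and optimality. *ICLR*.
- P. Huber (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.
- N. Jiang (2018). PAC reinforcement learning with an imperfect model. *AAAI*.
- M. Kearns, S. Singh (2002). Near-optimal reinforcement learning in polynomial time. *Mach. Learn.* 49.
- C. Lund, L. Fortnow, H. Karloff, N. Nisan (1992). Algebraic methods for interactive proof systems. *J. ACM* 39.
- Z. Mhammedi, A. Block, D. Foster, A. Rakhlin (2023). Efficient model-free exploration in low-rank MDPs. arXiv:2307.03997.
- C. Papadimitriou (1985). Games against nature. *J. Comput. Syst. Sci.* 31.
- H. Parikh, G. Levin-Konigsberg, S. Andaz, A. Bagaria, D. Perrault-Joncas, A. Volfovsky (2026). Exploration and experimentation with a misspecified simulator. arXiv:2605.21458.
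- A. Shen (1992). IP = PSPACE: simplified proof. *J. ACM* 39.
- A. Wagenmaker, K. Huang, L. Ke, B. Boots, K. Jamieson, A. Gupta (2024). Overcoming the sim-to-real gap: leveraging simulation to learn to explore for real-world RL. arXiv:2410.20254.
- Z. Wu, R. Zheng, J. Zuo, Z. Xu, F. Kong (2026). A unified algorithmic framework for hybrid reinforcement learning in tabular MDPs with shifted transition dynamics. arXiv:2607.25207.
- C. Xiao, I. Lee, B. Dai, D. Schuurmans, C. Szepesvári (2022). The curse of passive data collection in batch reinforcement learning. *AISTATS*. arXiv:2106.09973.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade (2023). The role of coverage in online reinforcement learning. *ICLR*.
- R. Zhang, A. Zanette (2023). Policy finetuning in reinforcement learning via design of experiments using offline data. arXiv:2307.04354.

## A Technical Results

Both lemmas in this section are standard.

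**Lemma A.1.** *If every matrix $P^{\rm sim}_h$ has rank at most $d$, then Assumption 2 holds with $C=d$.*

*Proof.* The case $t=h$ is trivial. For $t>h$, the vectors $w_t^{{\rm sim},\pi}(\cdot\mid h,s)$ form a compact subset of the row space of $P^{\rm sim}_{t-1}$, so their span has dimension $d'\le d$. Choose $w^1,\dots,w^{d'}$ among them to maximize the absolute determinant in a basis of this span. By Cramer's rule, every vector $w$ in the set equals $\sum_i\alpha_iw^i$ with $|\alpha_i|\le1$. Since the vectors are nonnegative, $w\le\sum_iw^i$. Take the uniform mixture of the corresponding policies. ∎

**Lemma A.2.** *Let Assumption 3 hold. Apply steps 2 and 3 of Algorithm 1 to $T$ i.i.d. real episodes in which $(s_h,a_h)$ has law $\omega_h$, and put $e_h=\widehat f_h-\mathcal T_h^{\rm real}\widehat f_{h+1}$. Let $\pi^\star$ be an optimal Markov policy. Then*

$$V^\star-V^{\widehat\pi}\le\sum_{h=1}^H\Big(\mathbb E^{\pi^\star}|e_h(s_h,a_h)|+\mathbb E^{\widehat\pi}|e_h(s_h,a_h)|\Big).$$

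*Moreover, with probability at least $1-\delta$, $\mathbb E_{\omega_h}[e_h^2]\le cH^2\log(H|\mathcal F|/\delta)/T$ for all $h$.*

*Proof.* For any $\pi$, telescoping gives

$$\mathbb E^\pi[\widehat f_1(s_1,a_1)]-V^\pi=\sum_h\mathbb E^\pi\big[\widehat f_h(s_h,a_h)-r_h-\widehat f_{h+1}(s_{h+1},a_{h+1})\big]\ge\sum_h\mathbb E^\pi[e_h],$$

with equality for $\pi=\widehat\pi$. Also $\mathbb E^{\pi^\star}[\widehat f_1]\le\mathbb E^{\widehat\pi}[\widehat f_1]$. Subtracting gives the first claim.

For the second, fix $h$, $f\in\mathcal F_h$ and $f'\in\mathcal F_{h+1}$. Put $f^\circ=\mathcal T_h^{\rm real}f'$, $y=r_h+\max_{a'}f'(s_{h+1},a')$ and $Z=(f-y)^2-(f^\circ-y)^2$, with $f$ and $f^\circ$ evaluated at $(s_h,a_h)$. Then

$$\mathbb EZ=\mathbb E_{\omega_h}(f-f^\circ)^2,\qquad |Z|\le4H^2,\qquad \mathbb EZ^2\le16H^2\,\mathbb EZ.$$

Let $\bar Z$ be the empirical mean of $Z$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ we have $\mathbb EZ\le2\bar Z+cH^2\log(H|\mathcal F|/\delta)/T$ for all $(h,f,f')$. For $(f,f')=(\widehat f_h,\widehat f_{h+1})$ we have $\bar Z\le0$, because $f^\circ\in\mathcal F_h$. ∎

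## B Proof of the Upper Bound

We may assume $\rho<1$, since otherwise Theorem 2 is trivial. In Appendix B.1 we cut the trajectory of an arbitrary policy into segments on which the simulator's covers remain valid. In Appendix B.2 we show that Algorithm 1 can guess the cuts, and conclude.

### B.1 Performance of Simulator Covers in Real

Put $\lambda=1-\eta_{\rm mis}$ and $\bar P_h=\min\{P_h^{\rm real},\lambda P_h^{\rm sim}\}$. Applying Assumption 1 to the set where $\lambda P_h^{\rm sim}>P_h^{\rm real}$ shows that each row of $\bar P_h$ has mass at least $\lambda-\eta_{\rm spu}$.

For the analysis, mark each real transition $(s,a)\to s'$ as *clean* with probability $\bar P_h(s'\mid s,a)/P_h^{\rm real}(s'\mid s,a)$, using fresh randomness. Let $z_t^\pi(x\mid h,s)$ be the real probability that $\pi$, started at $(h,s)$, reaches $s_t=x$ by clean transitions only.

**Lemma B.1.** *For all $h\le t$ and $s\in\mathcal S_h$, there is a set $\Lambda_{h,s,t}\subseteq\mathcal S_t$, empty when $t=h$, such that every Markov policy $\pi$ satisfies*

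$$z_t^\pi(\Lambda_{h,s,t}\mid h,s)\le2C(t-h)\eta_{\rm spu}, \tag{B.1}$$

$$z_t^\pi(x\mid h,s)\le2C\,w_t^{{\rm real},\mu_{h,s,t}}(x\mid h,s)\qquad\text{for }x\notin\Lambda_{h,s,t}. \tag{B.2}$$

*Proof.* Drop $h,s,t$ from the notation, and put $n=t-h$ and $u=\lambda^nw^{{\rm sim},\mu}$. Since $\bar P\le\lambda P^{\rm sim}$, we have $z^\mu\le u$. By Assumption 2 we also have $z^\pi\le\lambda^nw^{{\rm sim},\pi}\le Cu$. The bound on the row masses gives

$$\sum_x\big(u(x)-z^\mu(x)\big)\le\lambda^n-(\lambda-\eta_{\rm spu})^n\le n\eta_{\rm spu}.$$

Let $\Lambda=\{x:z^\mu(x)<u(x)/2\}$. Then $u(\Lambda)\le2n\eta_{\rm spu}$, which gives (B.1). Outside $\Lambda$ we have $z^\pi\le Cu\le2Cz^\mu\le2Cw^{{\rm real},\mu}$. ∎

Now run a Markov policy $\pi$ in $\mathcal M^{\rm real}$. The first *segment* starts at $(1,s_1)$. A segment that starts at $(h,s)$ *breaks* at the first step $j\in\{h,\dots,H-1\}$ such that transition $j$ is not clean or $s_{j+1}\in\Lambda_{h,s,j+1}$. The next segment then starts at $(j+1,s_{j+1})$.

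**Lemma B.2.** *The probability of at least $k$ breaks is at most $\rho^k$.*

*Proof.* A segment breaks only if some transition is not clean, or a clean path enters some $\Lambda_{h,s,t}$. By (B.1), from any start this has probability at most

$$(H-1)(\eta_{\rm mis}+\eta_{\rm spu})+\sum_{n=1}^{H-1}2Cn\eta_{\rm spu}\le H\eta_{\rm mis}+(H-1)(1+CH)\eta_{\rm spu}\le\rho.$$

The start of each segment is a stopping time, so the Markov property gives the claim. ∎

### B.2 Proof of Theorem 2

Fix $t$ and a Markov policy $\pi$. Let $\omega_t$ be the real law of $(s_t,a_t)$ under Algorithm 1. Let $\nu_k(x,a)$ be the real probability under $\pi$ that $(s_t,a_t)=(x,a)$ and exactly $k$ of the steps $1,\dots,t-1$ are breaks.

**Lemma B.3.** *We have $\sum_{k\ge0}B^{-(k+1)}\nu_k\le e\,\omega_t$ pointwise.*

*Proof.* For $J=\{j_1<\dots<j_k\}\subseteq[t-1]$, let $\nu_J$ be the part of $\nu_k$ on which the set of breaks before step $t$ is $J$. Put $j_0=0$, $j_{k+1}=t$ and $h_i=j_{i-1}+1$.

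Decompose the trajectory according to the states $y_i=s_{h_i}$ and $x_i=s_{j_i}$ and the actions $b_i=a_{j_i}$. Segment $i$ travels from $y_i$ to $x_i$ by clean transitions, and $x_i\notin\Lambda_{h_i,y_i,j_i}$. Apply (B.2) to each segment, bound the probability of each action $b_i$ by one, and drop the requirement that $j_i$ be a break. This gives

$$\nu_J(x,a)\le(2C)^{k+1}\sum\ \prod_{i=1}^{k+1}w_{j_i}^{{\rm real},\mu_{h_i,y_i,j_i}}(x_i\mid h_i,y_i)\prod_{i=1}^{k}P^{\rm real}_{j_i}(y_{i+1}\mid x_i,b_i).$$

The sum is over all $(y_i,x_i,b_i)_{i\le k+1}$ with $y_1=s_1$ and $(x_{k+1},b_{k+1})=(x,a)$.

Let $\omega_J$ be the law of $(s_t,a_t)$ under Algorithm 1, given that $R\cap[t]=J\cup\{t\}$. Then $\omega_J(x,a)$ equals the same sum multiplied by $A^{-(k+1)}$. Hence $\nu_J\le(2CA)^{k+1}\omega_J$.

The conditioning events for different $J$ are disjoint. The event for $J$ has probability

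$$H^{-(k+1)}(1-1/H)^{t-k-1}\ge H^{-(k+1)}/e.$$

Summing over $J$ proves the lemma. ∎

*Proof of Theorem 2.* Let $f$ be a function with $|f|\le H$, and write $\nu(f)=\sum_{x,a}\nu(x,a)f(x,a)$. By Lemma B.2, $\nu_k$ has mass at most $\rho^k$, and $\sum_{k>K}\nu_k$ has mass at most $\rho^{K+1}$. Two applications of Cauchy–Schwarz, followed by Lemma B.3, give

$$\begin{aligned}
\mathbb E^\pi|f(s_t,a_t)|&\le\sum_{k=0}^K\sqrt{\rho^k\,\nu_k(f^2)}+H\rho^{K+1}\\
&\le\Big(\sum_{k=0}^K\rho^kB^{k+1}\Big)^{1/2}\Big(\sum_{k=0}^KB^{-(k+1)}\nu_k(f^2)\Big)^{1/2}+H\rho^{K+1}\\
&\le\Big(eB\sum_{k=0}^K(\rho B)^k\Big)^{1/2}\sqrt{\omega_t(f^2)}+H\rho^{K+1}.
\end{aligned}$$

The residuals in Lemma A.2 satisfy $|e_t|\le H$. Apply the display to them, for each $t$ and for $\pi\in\{\pi^\star,\widehat\pi\}$. Lemma A.2 then gives the first claim.

For (4.1), take $K=k_\epsilon-1$. Then $2H^2\rho^{K+1}\le\epsilon/2$ and $B\sum_{k\le K}(\rho B)^k\le2B^{k_\epsilon}$. ∎

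## C Lower Bound Proofs

### C.1 From Locks to Lower Bounds

**Definition C.1.** An *$\eta$-lock of length $L$* consists of state sets $\mathcal S_1,\dots,\mathcal S_{L+1}$, kernels $P_1,\dots,P_L$, and a finite set $\Theta$ of keys. Each key labels every state as *true* or *false*, with $s_1$ true, so that:

- **(a)** Every true state at a step $h\le L$ has an action that leads to a true state with probability one.
- **(b)** From a false state, every action leads to a true state with probability at most $\eta$.
- **(c)** A path $s_1,a_1,\dots,s_{L+1}$ whose transitions have positive probability is true at every step for at most one key.

**Lemma C.1.** *Consider an $\eta$-lock with $A$ even, and let $H\ge L+3$ and $0<\eta\le1/H$. There are a simulator, a family of real MDPs for which it has only spurious transitions at level $\eta$, and a class $\mathcal F$ such that:*

1. *$|\mathcal F|\le(2|\Theta|+1)^H$, and $\mathcal F$ is Bellman complete for the simulator and for every member of the family.*
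2. *If the uniform policy serves as every cover in the lock with constant $C_0$, it does so in the simulator with constant $2C_0$.*
3. *The family requires $|\Theta|/2$ episodes at accuracy $\epsilon=\eta(H-L-2)^2/10$.*

*Proof.* **Construction.** The simulator follows the lock for $L$ steps. Label half of the actions $0$ and half $1$. At step $L+1$, an action with label $b$ moves the state $s$ to $(s,b)$. At each later step, whatever the action, $(s,b)$ moves to an absorbing state $\top$ with probability $\eta$ and otherwise stays. The reward is $1$ at $\top$ and $0$ elsewhere.

For $\theta\in\Theta$ and $\beta\in\{0,1\}$, define $\mathcal M^{\theta,\beta}$ by two changes, where truth refers to $\theta$:

- At a false state at a step $h\le L$, condition the next state to be false.
- At a state $(s,b)$ with $s$ false or $b\ne\beta$, condition on not moving to $\top$.

Each conditioning event has probability at least $1-\eta$. Thus $P^{\rm sim}\ge(1-\eta)P^{\rm real}$.

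**Parts 1 and 2.** Define $\mathcal F_h$ backward as the set of all $\mathcal T_h^{\mathcal M}f$, where $f\in\mathcal F_{h+1}$ and $\mathcal M$ is the simulator or a member of the family. These functions take values in $[0,H]$, and part 1 follows.

From any start in the lock, the law of $(s_{L+1},b)$ under any policy is at most $2C_0$ times its law under the uniform policy. Later transitions ignore the actions, which gives part 2.

**Values.** Put $N=H-L-2$. Say that an episode *opens the lock* if $s_{L+1}$ is true. In $\mathcal M^{\theta,\beta}$, the value of a policy is $\bar V\cdot\Pr(\text{the lock opens and }b=\beta)$, where

$$\bar V=\sum_{n=1}^N\big(1-(1-\eta)^n\big)\ge\sum_{n=1}^N\frac{n\eta}{2}\ge\frac{\eta N^2}{4}.$$

Here we used $n\eta\le1$. By (a), the optimal value is $\bar V$. An $\epsilon$-optimal policy must therefore open the lock and choose $b=\beta$ with probability at least $3/5$. The MDPs $\mathcal M^{\theta,0}$ and $\mathcal M^{\theta,1}$ agree until $b$ has been chosen, so no policy is $\epsilon$-optimal in both.

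**Opening the lock.** Fix a policy, possibly history dependent, and let $p_\theta$ be the probability that it opens the lock in $\mathcal M^{\theta,\beta}$. In this MDP a false state never leads to a true one, and transitions from true lock states are unchanged. Hence $p_\theta$ equals the probability *in the simulator* that $s_1,\dots,s_{L+1}$ are all true for $\theta$. By (c), these events are disjoint for different keys, so

$$\sum_{\theta\in\Theta}p_\theta\le1. \tag{C.1}$$

**Part 3.** Let $o_\theta$ be the probability that at least one of the $T$ episodes opens the lock. The exploration policies are chosen before any real data is seen, so (C.1) and a union bound give $\sum_\theta o_\theta\le T$.

Couple the runs on $\mathcal M^{\theta,0}$ and $\mathcal M^{\theta,1}$ so that their data and outputs agree unless some episode opens the lock. Their success probabilities then sum to at most $1+o_\theta$. If each is at least $3/4$, then $o_\theta\ge1/2$ for every $\theta$, and so $T\ge|\Theta|/2$. ∎

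### C.2 Proof of Proposition 1

Let $L=\lfloor H/2\rfloor-2$, and let the action set be $\mathbb F_q$. A state at step $h$ is $(\xi_1,\dots,\xi_{h-1},v_h)$, with $v_1=0$. Action $a$ appends a uniform $\xi_h\in\mathbb F_q$ and sets $v_{h+1}=\xi_hv_h+a$.

For a key $\theta\in\mathbb F_q^L$, put $v_1^\theta=0$ and $v_{h+1}^\theta=\xi_hv_h^\theta+\theta_h$. A state is true if $v_h=v_h^\theta$.

Property (a) holds with the action $\theta_h$. From a false state, the next state is true exactly when $\xi_h(v_h-v_h^\theta)=\theta_h-a$. This equation has one solution, so (b) holds with $\eta=1/q$. On a path that is always true, $\theta_h=v_{h+1}-\xi_hv_h$, which gives (c).

From any start at step $h$, the law of the seeds does not depend on the policy. Under the uniform policy, $v_t$ is uniform given the seeds for every $t>h$. Hence $C_0=q$. Apply Lemma C.1, noting that $H-L-2\ge H/2$. ∎

### C.3 Proof of Theorem 1

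**Schedule.** Define sequences of coordinates by $\sigma_1=(1)$ and

$$\sigma_i=(\sigma_{i-1},\,i,\,\sigma_{i-1},\,i,\,\dots,\,i,\,\sigma_{i-1}),$$

with $D$ copies of $\sigma_{i-1}$. Then $\sigma_m=(i_1,\dots,i_n)$ has length $n=2D^{m-1}-1$.

Choose disjoint sets $Y_1,\dots,Y_n\subseteq\mathbb F_q\setminus\{0\}$, each of size $\lceil(D-1)/\eta\rceil\le D/\eta$. This is possible because $nD/\eta<2D^m/\eta\le q$.

**Dynamics.** Put $\kappa=(D-1)\ell$, and fix a bijection between $\{0,1\}^\kappa$ and $\mathbb F_q^{D-1}$. The actions are $0$ and $1$. A state is $(x,v,u)$, where $x\in\mathbb F_q^m$, $v\in\mathbb F_q$, and $u$ is a bit string. Initially $x=0$, $v=0$ and $u$ is empty.

There are $n$ rounds of $\kappa+1$ steps each, so the total length is $L$. Round $j$, with $i=i_j$, proceeds as follows.

1. Each of the first $\kappa$ actions is appended to $u$.
2. At the last step the action is ignored. Read $u$ as $(\alpha_1,\dots,\alpha_{D-1})$ and form the polynomial
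$$p(y)=v+\sum_{k=1}^{D-1}\alpha_k(y-x_i)^k.$$
Draw $\xi$ uniformly from $Y_j$. Set $v\leftarrow p(\xi)$ and $x_i\leftarrow\xi$, and empty $u$.

We keep only the states that some policy can reach. Since the sets $Y_j$ are disjoint and exclude $0$, a coordinate never returns to an earlier value. In particular, $\xi\ne x_i$ at each draw.

The length of $u$ is determined by the step, so each step of the lock has at most $q^{m+1}2^\kappa=q^{m+D}$ states. The steps added in Lemma C.1 have at most $2q^{m+1}+1\le q^{m+D}$ states, since $q\ge4$.

**Keys.** Let $\Theta$ be the set of polynomials $g\in\mathbb F_q[X_1,\dots,X_m]$ with degree less than $D$ in each variable and $g(0)=0$. Then $|\Theta|=q^{D^m-1}$.

In a round with coordinate $i$, let $g_{x,i}(y)$ be the polynomial obtained from $g$ by setting $X_i=y$ and fixing the other variables as in $x$. Write

$$g_{x,i}(y)=g(x)+\sum_{k=1}^{D-1}\alpha^g_k(y-x_i)^k.$$

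The state $(x,v,u)$ is true for $g$ if $v=g(x)$ and $u$ is a prefix of the encoding of $(\alpha_1^g,\dots,\alpha^g_{D-1})$. When $u$ is empty, including at step $L+1$, this just means $v=g(x)$. At the last step of a round, it means $p=g_{x,i}$. The initial state is true.

**Property (a).** From a true state, play the next bit of the encoding. At the last step of a round, $p=g_{x,i}$, so the new $v$ is the value of $g$ at the new $x$.

**Property (b).** Appending a bit never makes a false state true. At the last step of a round, a false state has $p\ne g_{x,i}$. Both polynomials have degree less than $D$, so they agree on at most $D-1$ points. The next state is therefore true with probability at most $(D-1)/|Y_j|\le\eta$.

**Property (c).** Suppose a path is always true for both $g$ and $g'$, and put $f=g-g'$. Then $f_{x,i}$ is the zero polynomial in every round.

During a copy of $\sigma_i$ in the schedule, coordinates $i+1,\dots,m$ keep some fixed value $z$. We claim that $f(X_1,\dots,X_i,z)$ is the zero polynomial, and argue by induction on $i$. For $i=1$ this is the statement $f_{x,1}=0$.

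For $i>1$, coordinate $i$ takes $D$ distinct values $y_1,\dots,y_D$ during the $D$ copies of $\sigma_{i-1}$. By induction, $f(X_1,\dots,X_{i-1},y_k,z)=0$ for each $k$. Regard $f(X_1,\dots,X_i,z)$ as a polynomial in $X_1,\dots,X_{i-1}$. Each of its coefficients is a polynomial in $X_i$ of degree less than $D$ with $D$ roots, and so is zero. This proves the claim, and the case $i=m$ gives $g=g'$.

**Covers.** We show that the uniform policy serves as every cover with $C_0=q^{2D-2}$. Fix a start $(h,s)$ and a step $t$ with $h\le t\le L+1$.

If steps $h,\dots,t-1$ contain no complete round, then at most $2\kappa$ of their actions affect the state. Any path of states is then at most $2^{2\kappa}=q^{2D-2}$ times as likely under any policy as under the uniform policy.

Otherwise, write $s_t=(x,v,u)$ and consider the last complete round before $t$. The law of $x$ does not depend on the policy. Under the uniform policy, that round's coefficient $\alpha_1$ is uniform and is multiplied by $\xi-x_i\ne0$. Hence, given all the seeds, $v$ is uniform, and $u$ is uniform and independent of $v$. For every $\pi$,

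$$w_t^{\rm unif}(x,v,u\mid h,s)\ge \Pr(x)\,q^{-1}2^{-\kappa}\ge q^{-D}\,w_t^\pi(x,v,u\mid h,s).$$

Since $D\le2D-2$, the constant $C_0$ suffices in both cases.

Lemma C.1 now gives the theorem. For the size of $\mathcal F$, note that $L\ge D^m\ell/2$, so $\log_2|\Theta|\le2H$. ∎

### C.4 Proofs of Corollaries 1 and 2 and Remark 4.1

*Proof of Corollary 1.* Put $\ell_0=\lceil(a+1)\log_2H\rceil+1$. Whenever $\ell\ge\ell_0$ and $D^m\le H$, we have $2D^m/q\le\eta\le1/H$.

For part 1, take $D=2$, so that $L=(2^m-1)(\ell+1)$. Put $M=(1-\gamma/2)H-2$. Let $m$ be the largest integer with $(2^m-1)(\ell_0+1)\le M$, and let $\ell=\lfloor M/(2^m-1)\rfloor-1$. Then $\ell_0\le\ell\le3\ell_0+2$. Hence $C=2q^2=\mathrm{poly}(H)$ and $S=q^{m+2}=H^{O(\log H)}$. Since $L\le M$, we have $H-L-2\ge\gamma H/2$. For large $H$, the base-two logarithm of the lower bound is

$$(2^m-1)\ell-1\ge M-2(2^m-1)-1=M-O(H/\log H)\ge(1-\gamma)H.$$

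For part 2, take $\ell=\ell_0$ and $N=(H-4)/(4\ell)$. Let $m$ be the largest integer with $m^m\le N$, and let $D=\lfloor N^{1/m}\rfloor$. Then $m\le D\le2(m+1)$ and $m=O(\log H/\log\log H)$, which bounds $S$. Also $N/e\le D^m\le N$, because $N<(D+1)^m\le eD^m$. Thus $L\le2D^m\ell\le H/2-2$. For large $H$,

$$(D^m-1)\ell-1\ge\frac{H-4}{4e}-\ell-1\ge\frac H{11}.\qquad∎$$

*Proof of Corollary 2.* Take $D=m$, $H=2L+4$ and $\eta=2m^m/q$, and let $\ell\to\infty$. Then $S=q^{2m}$ and $H=O(\log S)$. For large $\ell$, we have $\eta\le1/H$ and the accuracy in Theorem 1 is at least $\eta$. This gives the first claim.

With one-hot features, $d=2S$. For each fixed $m$, these instances eventually satisfy any condition $\eta\le d^{-o(1)}/\mathrm{poly}(H,A)$, and each of $H$, $A$, $1/\epsilon$ and $\log|\mathcal F|$ is eventually at most $d$. The exponent $(m^m-1)/(2m)$ is unbounded in $m$, so no fixed polynomial suffices. ∎

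*Proof of Remark 4.1.* **Structural assumptions.** One-hot features make the simulator and all the real MDPs low-rank with $d=2S$. Lemma C.1 gives completeness for all of them.

Under the uniform policy in the simulator, $s_h$ is uniform on the reachable states for $h\le L+1$. In the first round only $u$ is random. Afterwards $x$ is uniform on a product set, and $(v,u)$ is uniform given $x$. At steps after $L+1$, each state $(s,b)$ has probability at least $(1-\eta)^H/(2q^{m+1})\ge1/(4S)$. Once $\top$ is reachable, it has probability at least $\eta\ge1/S$. Every reachable state-action pair thus has probability at least $1/(8S)=1/(4d)$. This bounds the least eigenvalue of the diagonal feature covariance on those pairs.

**Validation.** Algorithm 1 of Wagenmaker et al. (2024) returns one of two policies. The first is an output of Protocol 4.1. The second is optimal for the simulator and does not depend on real data, so by (C.1) it is $\epsilon$-optimal for at most one key. The success probability, averaged over the family, is therefore at most $1/2+T/(2|\Theta|)+1/|\Theta|$. Success probability $3/4$ forces $T\ge|\Theta|/2-2$.

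**Adaptive learning.** We use the following result of Xie et al. (2023). Suppose that returns and the functions in $\mathcal F$ are scaled to $[0,1]$ and that completeness holds. Suppose also that, at each step, every policy's state-action law is at most $C_{\rm cov}$ times one fixed distribution. Then after $T$ episodes, with probability $1-\delta$, the GOLF algorithm returns a policy with suboptimality

$$O\Big(H\sqrt{C_{\rm cov}\log\big(TH\textstyle\prod_h|\mathcal F_h|/\delta\big)\log(T)/T}\Big).$$

In our instances, each real occupancy is at most $(1-\eta)^{-H}\le4$ times the simulated one, so $C_{\rm cov}\le4CA$. In Corollary 1(1), both this quantity and $\sum_h\log|\mathcal F_h|$ are polynomial in $H$. ∎
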